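# When Does Time Matter in Tracing a Rumor? A Classification of Networks with Time-Independent Source Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracing a rumor from one snapshot of the infected nodes often has to be done without knowing when the rumor started. Yu and Tan showed that this costs nothing on a regular tree with identical exponential delays, because the likelihood ratio of two candidate sources does not depend on the observation time. Which other networks have this property? We answer the question for all connected, locally finite graphs with arbitrary positive, direction-dependent infection rates. There are exactly four families: trees, cycles, complete graphs and complete bipartite graphs, each with explicitly described rates. The closed-form likelihood extends to irregular trees with such rates, and a different formula holds on complete bipartite graphs. On infinite graphs, no common delay law with a positive continuous density can replace the exponential. Finally, on every graph of maximum degree $\Delta$ with unit rates, a snapshot of $N$ nodes has $O(\sqrt N\log(N\Delta))$ candidates that include a near-maximizer of the likelihood at every time. This is optimal up to the logarithm.

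## I. Introduction

When false information or malicious software is discovered in a network, it has usually been spreading for some time. An investigator can see which nodes have been reached and wants to name the node where the spread began. The age of the outbreak is harder to observe than its extent, so it is useful to know how the inference depends on it.

### A. Source Detection Problem

Shah and Zaman [1] posed source detection as maximum likelihood (ML) estimation in the susceptible-infected (SI) model. Their *rumor centrality* counts the infection orders that can start from a node. It is proportional to the likelihood on regular trees, and it remains a useful estimator on random trees [2]. Yu, Tan and Fu [3] treated graphs with a few irregular nodes or cycles. Kazemitabar and Amini [4] gave an exact recursion, exponential in the worst case, for the probability that the infection passes through a given set in a general graph. A recent survey is [5].

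### B. The Role of the Observation Time

The likelihoods in [1], [4] do not involve the observation time $T$. Yu and Tan [6] keep $T$ in the likelihood, and their main theorem [6, Theorem 1] is the closest result to ours. It says that, for adjacent nodes $u,v$ of an $N$-node snapshot $S$ in a regular tree with unit rates,

$$\frac{P(S\mid v,T)}{P(S\mid u,T)}=\frac{|g^u_v|}{N-|g^u_v|}. \tag{1}$$

Here $g^u_v$ is the subtree of $v$ when the snapshot is rooted at $u$. They also give irregular examples in which the ratio varies with $T$, and they propose phase-type delays for further study.

Crane and Xu [7] prove a characterization in a similar spirit for growing trees in discrete time. They determine which degree-based attachment rules make all histories of a given tree equally likely. Their model has no observation time and no cycles. To our knowledge, the networks with time-independent likelihood ratios have not been determined before.

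### C. Our Approach and Main Contributions

We compare the Laplace transforms of the likelihoods on a few kinds of test snapshots. Our results are as follows.

- We give a necessary and sufficient condition for time independence over all graphs and all positive rates (Theorem 1).
- We find the likelihood ratios in every such network (Theorem 2). This extends (1) to irregular trees, asymmetric rates and graphs with many cycles.
- We show that, on infinite graphs with a common delay law, time independence forces both hypotheses of [6]: a regular tree and exponential delays (Theorem 3).
- We prove an approximate form of time independence for every graph with unit rates, with a bound that is sharp up to a logarithm (Theorem 4).

Section II describes the model. Section III states the exact results, and Section IV states the approximation. Section V works out examples, Section VI discusses limitations, and Section VII concludes. The proofs are in the Appendix.

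## II. System Model

### A. Rumor Spreading Model

Let $G$ be a connected simple graph with at least two nodes. It may be infinite, but every degree $d_u$ is finite. One node is infected at time $0$, and infected nodes stay infected. Once infected, $u$ transmits to each neighbor $v$ after an independent delay.

Except in Theorem 3, this delay is exponential with rate $w(u,v)>0$. We allow $w(u,v)\ne w(v,u)$ and put $w=0$ on nonadjacent pairs. For node sets $A,B$, write

$$w(A,B)=\sum_{u\in A,\,v\in B}w(u,v),\qquad \lambda(A)=w(A,V(G)\setminus A).$$

### B. Rumor Source Estimator

A *snapshot* is a finite nonempty node set $S$ whose induced subgraph $G[S]$ is connected. We always write $N=|S|$. For $v\in S$, let $P(S\mid v,T)>0$ be the probability that the infected set at time $T>0$ is $S$ when the source is $v$. The ML estimator maximizes this over $v$.

**Definition 1.** A network is *time-free* if $P(S\mid v,T)/P(S\mid u,T)$ is independent of $T$ for every snapshot $S$ and all $u,v\in S$.

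Since $S$ is connected, it is equivalent to ask this for adjacent pairs only. In a time-free network, the posterior of the source does not depend on $T$, whatever the prior. In any other network, some ratio takes two values. A prior on those two nodes with suitable odds then makes the most probable source change with $T$.

An *order* of $S$ is a listing $\gamma=(v_1,\dots,v_N)$ of $S$ in which every prefix $S_k=\{v_1,\dots,v_k\}$ is connected. Let $\Omega(S,v)$ be the set of orders starting at $v$, so that $|\Omega(S,v)|$ is the rumor centrality. The *weight* of an order is $w(\gamma)=\prod_{k<N}w(S_k,v_{k+1})$.

The infected set is a Markov chain that leaves $S_k$ at rate $\lambda(S_k)$. Summing over its trajectories, as in [1], [4], [6], gives

$$P(S\mid v,T)=\sum_{\gamma\in\Omega(S,v)}w(\gamma)\int_{\Sigma_T}e^{-\sum_{k=1}^N\lambda(S_k)t_k}\,dt, \tag{2}$$

where $\Sigma_T=\{t\in[0,\infty)^N:\sum_k t_k=T\}$ and $dt=dt_1\cdots dt_{N-1}$. The Laplace transform in $T$ is therefore

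$$\widehat P(S\mid v,z)=\sum_{\gamma\in\Omega(S,v)}w(\gamma)\prod_{k=1}^N\frac1{z+\lambda(S_k)}. \tag{3}$$

## III. Rumor Source Detectors for Time-Free Networks

### A. Classification of Graphs and Rates

**Definition 2.** The rates are *balanced* if there are constants $W$ and $c$ such that

$$\sum_v w(u,v)=W\ \text{ for every node }u,\qquad w(u,v)+w(v,u)=c\ \text{ for every edge }uv.$$

For balanced rates, a finite set $A$ spanning $e(A)$ edges satisfies

$$\lambda(A)=W|A|-c\,e(A). \tag{4}$$

**Theorem 1.** *The network $(G,w)$ is time-free if and only if $w$ is balanced and one of the following holds:*

1. *$G$ is a tree;*
2. *$G$ is a cycle;*
3. *$G$ is complete;*
4. *$G$ is complete bipartite and $w(u,v)=W/d_u$ for all adjacent $u,v$.*

In the first three families, $\lambda(A)$ depends only on the size of the connected set $A$. This is also the mechanism behind (1). It generally fails in the fourth family, which is time-free for a different reason.

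### B. Closed Forms for the Likelihood

**Theorem 2.** *Let $w$ be balanced, and let $S$ be a snapshot with $N\ge2$.*

*(a) Suppose $G[S]$ is a tree. Let $\pi_v(x)$ be the parent of $x$ when this tree is rooted at $v$. Then*

$$P(S\mid v,T)=e^{-WT}\left(\int_0^Te^{-(W-c)r}\,dr\right)^{N-1}\prod_{x\in S\setminus\{v\}}\frac{w(\pi_v(x),x)}{|g^v_x|}. \tag{5}$$

*In particular, for adjacent $u,v\in S$,*

$$\frac{P(S\mid v,T)}{P(S\mid u,T)}=\frac{w(v,u)}{w(u,v)}\cdot\frac{|g^u_v|}{N-|g^u_v|}. \tag{6}$$

*(b) If $G$ is a cycle and $S=V(G)$, all sources have the same likelihood.*

*(c) If $G$ is complete, then $P(S\mid v,T)$ is proportional, as a function of $v$, to $\sum_{\gamma\in\Omega(S,v)}w(\gamma)$.*

*(d) In the fourth family of Theorem 1, for all $u,v\in S$,*

$$\frac{P(S\mid v,T)}{P(S\mid u,T)}=\frac{w(v,S)}{w(u,S)}. \tag{7}$$

Unit rates on the $d$-regular tree are balanced with $W=d$ and $c=2$, and then (6) becomes (1). Regular degrees are not needed for (6), as the next result shows.

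**Proposition 1.** *A tree admits balanced rates if and only if it is finite or has no leaf.*

### C. Special Cases and Other Delay Laws

Two standard choices are unit rates and the *push rates* $w(u,v)=1/d_u$, under which each node contacts a random neighbor at rate one.

**Corollary 1.**

*(a) With unit rates, the time-free graphs are exactly the infinite regular trees, the cycles, the complete graphs and the graphs $K_{n,n}$. These are also exactly the graphs on which the likelihood is proportional to rumor centrality for all $S$ and $T$.*

*(b) With push rates, the time-free graphs are exactly the cycles, the complete graphs, the complete bipartite graphs, and the trees whose degree is constant on each side of the bipartition.*

We next drop the assumption that the delays are exponential.

**Theorem 3.** *Let $G$ be infinite. Suppose all delays have the same density $f$, which is positive and continuous on $(0,\infty)$. Then the network is time-free if and only if $G$ is a regular tree and $f$ is exponential.*

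Nothing is assumed about the behavior of $f$ at zero or at infinity. The theorem therefore covers the hyper-Erlang and phase-type densities proposed in [6], as well as gamma, Weibull and lognormal delays.

## IV. Approximate Time Independence on General Graphs

On a time-free network, one node is an ML estimate at all times. On a general graph we ask how many nodes are needed to do nearly as well. Call $\mathcal C\subseteq S$ a *shortlist* if

$$\max_{v\in\mathcal C}P(S\mid v,T)\ \ge\ \tfrac12\max_{v\in S}P(S\mid v,T)\qquad\text{for every }T>0.$$

**Theorem 4.** *Let all rates be one. There is an absolute constant $C$ such that, in every graph $G$, every snapshot of $N\ge2$ nodes whose degrees in $G$ are at most $\Delta$ has a shortlist of size at most $C\sqrt N\ln(N\Delta)$.*

*Conversely, for every $N\ge 2$ there is a snapshot with $\Delta=2$ whose shortlists all have size at least $\sqrt N/60$.*

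For an application, suppose $G$ is finite with maximum degree $\Delta$, and the source is uniform. An observer who does not know $T$ can name a uniformly random member of a smallest shortlist. Conditional on the snapshot having size $N$, this observer's success probability is at least $1/(2C\sqrt N\ln(N\Delta))$ times that of the ML estimator that knows $T$. The guarantee holds for all $T$ at once.

## V. Examples

All three examples use unit rates and are computed exactly.

**Regular tree.** Let $S$ be a four-node path in the $3$-regular tree. Formula (5) gives $\frac12e^{-6T}(e^T-1)^3$ at an inner node and $\frac16e^{-6T}(e^T-1)^3$ at an end. These are the values in [6, Fig. 1].

**Complete bipartite graph.** Let $G=K_{3,3}$ and $G[S]=K_{2,3}$. By (3),

$$\widehat P(S\mid v,z)=\frac1{(z+3)^2(z+4)(z+5)}\left(\frac{X_v}{z+4}+\frac{Y_v}{z+6}\right),$$

where $(X_v,Y_v)=(48,18)$ on the two-node side and $(32,12)$ on the three-node side. Different orders have different time dependence here, yet the ratio is $3/2$ at all times, as (7) states.

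**Square grid.** Let $S$ be a unit square together with one further node $x$, adjacent to its corner $a$. Then

$$\widehat P(S\mid v,z)=\frac1{(z+4)(z+6)(z+8)(z+10)}\left(\frac{X_v}{z+8}+\frac{Y_v}{z+10}\right),$$

with $(X_a,Y_a)=(8,24)$ and $(X_x,Y_x)=(0,8)$. The likelihood ratio of $a$ to $x$ tends to $4$ as $T\to0$ and to $9/2$ as $T\to\infty$.

## VI. Further Discussions

### A. Limitations of the Results

Theorem 1 concerns likelihood ratios, and hence decisions under all priors. It does not classify the networks in which only the maximizer of the likelihood stays fixed. We claim no efficient evaluation of the sum in Theorem 2(c), and no efficient construction of the shortlist in Theorem 4.

### B. Possible Extensions

Theorem 3 cannot hold for all finite graphs, because symmetry makes a complete graph time-free under every common delay law. We leave open the other finite graphs, as well as non-exponential laws that vary from edge to edge. We also do not know whether the logarithm in Theorem 4 is necessary.

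## VII. Conclusion

The time independence found by Yu and Tan on regular trees holds in exactly four families of networks with exponential delays. Their ratio formula extends to all trees with balanced rates, while complete bipartite graphs obey a formula of their own. On infinite graphs, the property singles out the exponential among common delay laws with positive continuous density. On arbitrary bounded-degree graphs with unit rates, $N^{1/2+o(1)}$ candidates suffice to attain half the maximum likelihood at all times, and this many can be necessary.

## Appendix

### A. Proof of Theorem 2 and of Sufficiency in Theorem 1

(a) Every prefix of an order induces a tree, so (4) gives $\lambda(S_k)=W+(k-1)(W-c)$. Substitute $r_k=t_{k+1}+\dots+t_N$ in (2). The domain becomes $T\ge r_1\ge\dots\ge r_{N-1}\ge0$, and the exponent becomes $-WT-(W-c)\sum_kr_k$. By symmetry, the integral equals

$$\frac{e^{-WT}}{(N-1)!}\left(\int_0^Te^{-(W-c)r}\,dr\right)^{N-1}.$$

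This is the order-statistic computation for linear birth processes [8].

Every order from $v$ has weight $\prod_{x\ne v}w(\pi_v(x),x)$. By the hook formula for trees, in the form used in [1], there are $(N-1)!/\prod_{x\ne v}|g^v_x|$ such orders. This proves (5). Moving the root from $v$ to a neighbor $u$ changes only the factor of the edge $uv$, which gives (6).

(b) Number the nodes cyclically. Balance gives $w(i,i+1)-w(i-1,i)=W-c$. Summing around the cycle gives $W=c$. The rates are therefore invariant under rotation, and (b) follows.

(c) Here $\lambda(S_k)=Wk-c\binom k2$ for every order, so the integral in (2) is a common factor.

(d) The orders starting with $(v,u)$ contribute $w(v,u)\,\Xi_{uv}(z)/(z+W)$ to (3), where $\Xi_{uv}$ depends only on $S$ and the unordered pair $\{u,v\}$. Permutations of $S$ that preserve the two sides of $G$ also preserve $w$. They act transitively on the edges of $G[S]$. Hence $\Xi_{uv}=\Xi$ is the same for all these edges, and

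$$\widehat P(S\mid v,z)=w(v,S)\,\frac{\Xi(z)}{z+W}.$$

Parts (a)–(d) cover every snapshot with $N\ge2$ in the four families, so these families are time-free. ∎

### B. Proof of Necessity in Theorem 1

Assume that $(G,w)$ is time-free. For each $S$, the rational functions (3) are then positive multiples of one another.

**Step 1: The rates are balanced.** For an edge $S=\{u,v\}$,

$$\widehat P(S\mid v,z)=\frac{w(v,u)}{(z+\lambda(\{v\}))(z+\lambda(S))}.$$

Proportionality gives $\lambda(\{u\})=\lambda(\{v\})$. Since $G$ is connected, this is a constant $W$.

Put $c_{uv}=w(u,v)+w(v,u)$, and let $S$ be a three-node snapshot. The function $(z+W)(z+\lambda(S))\widehat P(S\mid v,z)$ is a combination, with positive coefficients, of the terms $1/(z+2W-c_e)$. Here $e$ ranges over the edges of $G[S]$ at $v$. Comparing poles shows that all three nodes see the same set of values $c_e$.

If $G[S]$ is a path, comparing its two ends shows that its two values agree. Suppose it is a triangle whose values are not all equal. Then some value occurs on exactly one edge, and the opposite node does not see it, a contradiction. So any two edges sharing a node have equal values, and $c_e$ is constant.

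We rescale time so that $c=1$, and write $\bar x=1-x$.

**Step 2: A graph lemma.** A *pan* is a cycle with one pendant node attached. A *diamond* is $K_4$ with one edge removed. The following elementary fact is related to Olariu's description of paw-free graphs [9].

**Lemma 1.** *If $G$ has no induced pan and no induced diamond, then it is a tree, a cycle, a complete graph or a complete bipartite graph.*

*Proof.* Suppose $G$ is not a tree, and take a shortest cycle. It is induced. Let $g$ be its length.

If $g=3$, extend the cycle to a maximal clique. If this is not all of $G$, some outside node $x$ is adjacent to a clique node $a$. By maximality, $x$ is not adjacent to some clique node $b$. Together with any third clique node, $a,b,x$ induce a pan or a diamond.

If $g=4$, extend the cycle to a maximal induced complete bipartite subgraph, with sides $A$ and $B$. Suppose an outside node $x$ has a neighbor in it, say $a\in A$. As there are no triangles, $x$ has no neighbor in $B$. By maximality, $x$ is not adjacent to some $a'\in A$. Then $x,a,a'$ and two nodes of $B$ induce a pan.

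If $g\ge5$, an outside node with two neighbors on the cycle gives a cycle of length at most $\lfloor g/2\rfloor+2<g$. An outside node with exactly one such neighbor gives a pan. So $G$ is the cycle. ∎

**Step 3: There is no induced pan.** Let $S$ induce a pan, a diamond or $K_{2,3}$. In each case the shortest cycle of $G[S]$ has length $N-1$. So in any order, $S_1,\dots,S_{N-2}$ induce trees, and $S_{N-1}$ induces a cycle or a tree. Let $X_v$ and $Y_v$ be the total weights of the orders from $v$ of these two kinds, respectively. With $\lambda_k=Wk-(k-1)$, equations (3) and (4) give

$$\widehat P(S\mid v,z)=\frac{1}{(z+\lambda(S))\prod_{k=1}^{N-2}(z+\lambda_k)}\left(\frac{X_v}{z+\lambda_{N-1}-1}+\frac{Y_v}{z+\lambda_{N-1}}\right).$$

The vectors $(X_v,Y_v)$ are therefore positive multiples of one another. In a pan, $X_v=0$ at the pendant node and $X_v>0$ elsewhere. This excludes pans.

In the other two cases there is a $\kappa$ with $X_v=\kappa Y_v$ for all $v\in S$. We treat them with common notation. Name the nodes $a,b,1,\dots,r$, where each numbered node is adjacent in $G[S]$ to exactly $a$ and $b$. In the diamond, $r=2$ and $ab$ is an edge. In $K_{2,3}$, $r=3$ and $ab$ is not an edge. Set

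$$\alpha_i=w(a,i),\quad\beta_i=w(b,i),\quad\sigma_i=\alpha_i+\beta_i,\quad q_i=\frac{\alpha_i}{\sigma_i},\quad t_i=q_i\bar\beta_i .$$

Let $\xi_i$ and $\zeta_i$ be the contributions to $X_a$ and $Y_a$ of the orders starting with $(a,i)$, each divided by $\sigma_1\cdots\sigma_r$. Put $e_i=\xi_i-\kappa\zeta_i$. A prime denotes the same quantity with $a$ and $b$ exchanged. Thus $q_i'=1-q_i$ and $t_i'=q_i'\bar\alpha_i$. The numbers $q_i,q_i',t_i,t_i'$ lie in $(0,1)$, and

$$t_i-t_i'=2q_i-1. \tag{8}$$

Changing the start $(a,i)$ of an order to $(i,a)$ preserves its kind and multiplies its weight by $\bar\alpha_i/\alpha_i$. So the equation $X_i=\kappa Y_i$ reads $(\bar\alpha_i/\alpha_i)e_i+(\bar\beta_i/\beta_i)e_i'=0$. Multiplying by $\sigma_i/(\bar\alpha_i\bar\beta_i)$ and summing over $i$ gives

$$\sum_{i=1}^r\left(\frac{e_i}{t_i}+\frac{e_i'}{t_i'}\right)=0. \tag{9}$$

**Step 4: There is no induced diamond.** Let $p=w(a,b)$ and $\{i,j\}=\{1,2\}$. The orders $(a,i,b,j)$ and $(a,i,j,b)$ give

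$$\xi_i=pq_i+t_i,\qquad \zeta_1=\zeta_2=q_1q_2(p+\bar\beta_1+\bar\beta_2).$$

The two orders starting with $(a,b)$ contribute $2p\sigma_1\sigma_2$ to $X_a$. Hence $X_a=\kappa Y_a$ reads $2p+e_1+e_2=0$. Since $e_i-e_j=\xi_i-\xi_j$, we obtain

$$2e_i=t_i-t_j+p(q_i-q_j-2)<t_i-t_j.$$

It follows that

$$2\left(\frac{e_1}{t_1}+\frac{e_2}{t_2}\right)<2-\frac{t_2}{t_1}-\frac{t_1}{t_2}\le0.$$

The same holds with primes, contradicting (9).

**Step 5: In an induced $K_{2,3}$, the six rates $\alpha_i,\beta_i$ are equal.** Throughout this step, $\{i,j,k\}=\{1,2,3\}$. The orders starting with $(a,i)$ are the following three and their images under exchanging $j$ and $k$.

| Order | Kind | Weight |
|---|---|---|
| $(a,i,b,j,k)$ | cycle | $\alpha_i\bar\beta_i\sigma_j\sigma_k$ |
| $(a,i,j,b,k)$ | cycle | $\alpha_i\alpha_j(\bar\beta_i+\bar\beta_j)\sigma_k$ |
| $(a,i,j,k,b)$ | tree | $\alpha_1\alpha_2\alpha_3(\bar\beta_1+\bar\beta_2+\bar\beta_3)$ |

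Therefore

$$\xi_i=t_i(2+q_j+q_k)+q_i(t_j+t_k),\qquad \zeta_i=2q_1q_2q_3(\bar\beta_1+\bar\beta_2+\bar\beta_3). \tag{10}$$

The equation $X_a=\kappa Y_a$ reads $e_1+e_2+e_3=0$. As $\zeta_i$ does not depend on $i$, we have $3e_i=2\xi_i-\xi_j-\xi_k$. Put $m_{ij}=2+2q_k-q_i$, and note that $m_{ij}>1$. Expanding (10) gives

$$\frac{3e_i}{t_i}=(2q_i-q_j-q_k)-m_{ij}\left(\frac{t_j}{t_i}-1\right)-m_{ik}\left(\frac{t_k}{t_i}-1\right).$$

The first bracket sums to zero over $i$. So (9) becomes

$$\sum_{\{i,j\}}(Q_{ij}+Q_{ij}')=0,\qquad Q_{ij}=m_{ij}\left(\frac{t_j}{t_i}-1\right)+m_{ji}\left(\frac{t_i}{t_j}-1\right). \tag{11}$$

We show that every term of this sum is nonnegative. Fix a pair, let $\eta=1-\min(t_i,t_j)/\max(t_i,t_j)$, and define $\eta'$ likewise. Say $t_i\le t_j$. Using $\eta/(1-\eta)\ge\eta+\eta^2$ and $m_{ij}-m_{ji}=q_j-q_i$, we get

$$Q_{ij}=\frac{m_{ij}\,\eta}{1-\eta}-m_{ji}\,\eta\ \ge\ \eta^2-\eta\,|q_i-q_j|.$$

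The inequality is strict if $\eta>0$, because $m_{ij}>1$. The resulting bound is symmetric in $i,j$, and it also holds with primes.

We have $|t_i-t_j|\le\eta$ and $|t_i'-t_j'|\le\eta'$. So (8) gives $|q_i'-q_j'|=|q_i-q_j|\le(\eta+\eta')/2$. Hence

$$Q_{ij}+Q_{ij}'\ \ge\ \eta^2+\eta'^2-\tfrac12(\eta+\eta')^2\ \ge\ 0,$$

and the first inequality is strict unless $\eta=\eta'=0$.

By (11), neither $t_i$ nor $t_i'$ depends on $i$. By (8), $q_i=q$ is constant too. So are $\bar\beta_i=t_i/q$ and $\bar\alpha_i=t_i'/(1-q)$. Now all $e_i$ vanish, and (10) gives $\kappa=(1+2q)/(3q^2)$. The same formula holds with $1-q$ in place of $q$. This function is strictly decreasing, so $q=1/2$ and $\alpha_i=\beta_i$.

**Step 6: Conclusion.** By Steps 3 and 4, Lemma 1 applies. It remains to identify the rates on $K_{m,n}$ with $m\ge2$ and $n\ge3$, since the other complete bipartite graphs are stars or the $4$-cycle.

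Any two edges lie in a common induced $K_{2,3}$ whose two-node side is in the part of size $m$. By Step 5, all rates leaving that part are equal. By balance, all reverse rates are equal as well. Thus $w(u,v)=W/d_u$. ∎

### C. Proofs of Proposition 1 and Corollary 1

In a tree with $n$ nodes, let $w(u,v)$ be the number of nodes on the side of the edge $uv$ that contains $v$. These rates are balanced with $W=n-1$ and $c=n$.

In a leafless tree, choose a root $o$ and give it rate $1/d_o$ to each child. If a node $u$ receives rate $p\in(0,1)$ from its parent, give it rate $1-p$ to its parent and rate $p/(d_u-1)$ to each child. These rates are balanced with $W=c=1$.

If a tree with balanced rates has a leaf, then $W<c$. By (4), every snapshot satisfies $0\le\lambda(S)=c+N(W-c)$. So $N$ is bounded and the tree is finite. This proves Proposition 1.

Unit rates are balanced exactly when $G$ is regular, so Theorem 1 gives the list in Corollary 1(a). On trees, cycles and complete graphs, all orders of $S$ contribute equally to (2). On $K_{n,n}$ we have $|\Omega(S,v)|=w(v,S)(N-2)!$ for $N\ge2$, which agrees with (7). Conversely, proportionality to rumor centrality implies that the network is time-free.

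Push rates are balanced exactly when $1/d_u+1/d_v$ is constant over the edges. On a tree, this says that nodes at distance two have equal degrees. On the other three families it always holds. This gives Corollary 1(b). ∎

### D. Proof of Theorem 3

Sufficiency follows from Theorem 1. Assume that the network is time-free. Let $F$ be the distribution function of the delays, and put $\bar F=1-F$, $H=-\ln\bar F$ and $h=f/\bar F$. Convolutions are taken on $[0,\infty)$.

**Step 1: The graph is regular.** For an edge $S=\{u,v\}$,

$$P(S\mid v,T)=\bar F(T)^{d_u+d_v-2}J_{d_u}(T),\qquad J_d(T)=\int_0^Tf(T-t)\left(\frac{\bar F(t)}{\bar F(T)}\right)^{d-1}dt.$$

As $T\to0$, $J_d(T)\sim F(T)$ for each $d$. So the constant ratio $J_{d_u}/J_{d_v}$ equals one. Since $J_d(T)$ is strictly increasing in $d$, we get $d_u=d_v$. Thus $G$ is $d$-regular, and $d\ge2$ because $G$ is infinite.

**Step 2: Long paths give a moment identity.** Define

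$$A_0=\bar F^{\,d-1},\qquad A_{n+1}=\bar F^{\,d-2}\,(f*A_n),\qquad \phi=(f*A_0)/\bar F.$$

The function $\phi$ is continuous, vanishes at $0$, is positive elsewhere, and satisfies $\phi\sim F$ at $0$.

Shortest paths in $G$ are induced and have unbounded length. For an induced path $S=\{x_0,\dots,x_{n+1}\}$, independence of the delays gives

$$P(S\mid x_0,\cdot)=A_0\,(f*A_n),\qquad P(S\mid x_1,\cdot)=A_n\,(f*A_0).$$

Their ratio is a constant $c_n>0$. Hence $A_{n+1}=c_nA_n\phi$, and $A_n$ is a constant multiple of $A_0\phi^n$. Substituting this back gives

$$\int_0^T\left(\frac{\phi(t)}{\phi(T)}\right)^n\nu_T(dt)=c_n,\qquad \nu_T(dt)=\frac{f(T-t)A_0(t)}{\bar F(T)\phi(T)}\,dt.$$

Here $\nu_T$ is a probability measure with positive density on $(0,T)$. The law of a bounded random variable is determined by its moments. So the law of $\phi(t)/\phi(T)$ under $\nu_T$ is the same for all $T$. Let $U$ be its distribution function.

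The right endpoint of its support is $\max_{[0,T]}\phi/\phi(T)$, which is therefore constant in $T$. Hence $\phi$ is nondecreasing.

Suppose $\phi$ were constant on an interval. Taking $T$ at the right end would give the law an atom at $1$. Taking $T$ to be the first time $\phi$ reaches that value would give no such atom. So $\phi$ is strictly increasing, $U$ is continuous, and

$$\int_0^sf(T-t)A_0(t)\,dt=\bar F(T)\,\phi(T)\,U\!\left(\frac{\phi(s)}{\phi(T)}\right),\qquad0<s\le T. \tag{12}$$

**Step 3: The behavior at zero.** Letting $s\to0$ in (12) gives $U(\phi(s)/\phi(T))\sim s\,h(T)/\phi(T)$. For two times $T,T'$ and $y=\phi(T')/\phi(T)$, it follows that

$$\lim_{x\to0}\frac{U(yx)}{U(x)}=\frac{h(T)/\phi(T)}{h(T')/\phi(T')}.$$

Every $y>0$ arises in this way. We now use the standard argument of regular variation [10]. The limit is positive, multiplicative and nondecreasing in $y$, so it equals $y^\rho$ for some $\rho\ge0$. Hence $h=C_0\phi^{1-\rho}$ for a constant $C_0>0$, and $f\sim C_0F^{1-\rho}$ at zero.

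If $\rho=0$, then $(\ln F)'$ is bounded near zero, contradicting $F(0)=0$. So $\rho>0$, and $(F^\rho)'\to\rho C_0$ at zero. Put $\beta=1/\rho$, $b=(\rho C_0)^\beta$ and $\psi=(\phi/b)^{1/\beta}$. Then

$$h=\beta b\,\psi^{\beta-1},\qquad F(t)\sim H(t)\sim bt^\beta,\qquad\psi(t)\sim t\quad(t\to0). \tag{13}$$

It remains to prove that $\beta=1$.

**Step 4: A functional equation.** Put $s=xT$ in (12), divide by $bT^\beta$ and let $T\to0$. This gives $U(x^\beta)=1-(1-x)^\beta$ for $0<x<1$. So (12) becomes

$$\int_s^Tf(T-t)A_0(t)\,dt=b\,\bar F(T)\,\big(\psi(T)-\psi(s)\big)^\beta. \tag{14}$$

Let $T-s\to0$ with either endpoint fixed at $t_0>0$. The left side is asymptotic to $A_0(t_0)\,b\,(T-s)^\beta$. Hence $\psi$ is differentiable and $(\psi')^\beta=A_0/\bar F$. That is,

$$\psi'=e^{-\theta H},\qquad \theta=(d-2)/\beta\ge0.$$

Differentiate (14) in $s$ and put $r=T-s$. Substituting $f=\beta b\,\psi^{\beta-1}\bar F$ and $A_0=\bar F\,(\psi')^\beta$ yields

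$$\frac{\bar F(r)\bar F(s)}{\bar F(r+s)}=\left(\frac{\psi(r+s)-\psi(s)}{\psi(r)\,\psi'(s)}\right)^{\beta-1}.$$

With $\Theta(r,s)=H(r+s)-H(r)-H(s)$, this reads

$$\Theta(r,s)=(\beta-1)\ln\frac{\int_0^re^{-\theta\,\Theta(y,s)}\psi'(y)\,dy}{\int_0^r\psi'(y)\,dy}. \tag{15}$$

**Step 5: The exponent is one.** Let $\chi(y)=(1+y)^\beta-1-y^\beta$. Fix $x>0$, put $r=xs$ and let $s\to0$. By (13), $\Theta(ys,s)=bs^\beta(\chi(y)+o(1))$ and $\psi'(ys)\to1$, both uniformly for $0<y\le x$. Dividing (15) by $bs^\beta$ gives

$$\chi(x)=\frac\mu x\int_0^x\chi(y)\,dy\quad\text{for all }x>0,\qquad\mu=\theta(1-\beta). \tag{16}$$

If $\beta>1$, then $\chi>0$ and $\mu\le0$, which contradicts (16).

Suppose $\beta<1$. Equation (16) is a linear differential equation for $\int_0^x\chi$, and it forces $\chi$ to be a constant multiple of $x^{\mu-1}$. But $\chi$ tends to $0$ at zero and to $-1$ at infinity, which no such function does.

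So $\beta=1$. By (13), $h$ is constant and the delays are exponential. Since $G$ is infinite with finite degrees, Theorem 1 shows that it is a tree. It is regular by Step 1. ∎

### E. Proof of Theorem 4

The next lemma adapts the classical square-root bound for approximating a convex function by tangents; see, for example, [11].

**Lemma 2.** *Let $\{h_v\}$ be a finite family of differentiable convex functions on $[0,X]$ with $-M\le h_v'\le0$, where $MX\ge1$. Let $h=\max_vh_v$, suppose $h(0)-h(X)\le B$, and put $\Lambda=\ln(2MX)$. Then some subfamily of size at most $2+\Lambda+2\sqrt{B\Lambda}$ has maximum at least $h-\frac12$ on $[0,X]$.*

*Proof.* Start at $x_0=0$. Given $x_i$, choose $v_i$ with $h_{v_i}(x_i)=h(x_i)$, and put $s_i=-h_{v_i}'(x_i)$. Let $x_{i+1}$ be the first later point at which $h_{v_i}=h-\frac12$. Stop if there is none.

The tangents at $x_{i+1}$ and $x_i$ give

$$s_{i+1}(x_{i+1}-x_i)\ \le\ h(x_i)-h(x_{i+1})\ \le\ s_i(x_{i+1}-x_i)-\tfrac12. \tag{17}$$

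So $(s_i-s_{i+1})(x_{i+1}-x_i)\ge\frac12$, and each step has length at least $1/(2M)$. The process therefore stops at some $x_n$, and the functions indexed by $v_0,\dots,v_n$ have the required maximum. To bound $n$, we may assume $n\ge2$.

For $1\le i<n$, put $y_i=x_i(s_i-s_{i+1})$ and $z_i=\ln(x_{i+1}/x_i)$. Then $\sum z_i\le\Lambda$ and $y_i(e^{z_i}-1)\ge\frac12$. Summation by parts and (17) give

$$\sum_{i=1}^{n-1}y_i\le\sum_{i=1}^{n-1}s_i(x_i-x_{i-1})\le B.$$

At most $\Lambda$ indices have $z_i>1$. For the others, $e^{z_i}-1\le2z_i$, so $\sqrt{y_iz_i}\ge\frac12$. By the Cauchy–Schwarz inequality, there are at most $2\sqrt{B\Lambda}$ of these. ∎

**Upper bound.** Put $D=N\Delta$, $\ell=\ln D$ and $T_1=100D^3$. Let $m$ be the minimum of $\lambda(A)$ over nonempty connected $A\subseteq S$. For an order $\gamma$, the numbers $\delta_k=\lambda(S_k)-m$ are integers in $[0,D]$. By (2),

$$L_v(T):=e^{mT}P(S\mid v,T)=\sum_{\gamma\in\Omega(S,v)}w(\gamma)I_\gamma(T),\qquad I_\gamma(T)=\int_{\Sigma_T}e^{-\sum_k\delta_kt_k}\,dt.$$

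Each weight is at least one. The weights of the orders from $v$ sum to at most $D^N$, because the total rate at each step is at most $D$. Every connected subset of $S$ is a prefix of some order, so some order $\gamma^*$ has a vanishing $\delta_k$.

*Times $T\le T_1$.* Rescaling the simplex gives

$$h_v(T):=\ln\frac{L_v(T)}{T^{N-1}}=\ln\sum_{\gamma\in\Omega(S,v)}w(\gamma)\int_{\Sigma_1}e^{-T\sum_k\delta_kt_k}\,dt.$$

This is the logarithm of the Laplace transform of a positive measure on $[0,D]$. It is therefore smooth and convex on $[0,\infty)$, with $-D\le h_v'\le0$. Also $h_v(0)\le N\ell$.

In $I_{\gamma^*}(T_1)$, leave free one coordinate with $\delta_k=0$ and restrict the others to $[0,1/D]$. This gives $I_{\gamma^*}(T_1)\ge(eD)^{-N}$. Hence $\max_vh_v(T_1)\ge-N(1+\ell+\ln T_1)$.

Lemma 2 applies with $B=O(N\ell)$ and $\Lambda=O(\ell)$. It gives $O(\sqrt N\,\ell)$ nodes whose best likelihood is at least $e^{-1/2}>\frac12$ times the maximum, for every $T\le T_1$.

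*Times $T\ge T_1$.* We first replace $L_v$ by a polynomial. Suppose exactly $j+1\ge1$ of the $\delta_k$ of an order vanish. Integrating out those coordinates gives

$$I_\gamma(T)=\frac{T^j}{j!\prod_{\delta_k>0}\delta_k}\ \mathbb E\big[(1-Y/T)^j\,\mathbf 1_{\{Y\le T\}}\big],$$

where $Y$ is a sum of independent exponentials whose rates are the positive $\delta_k$. The variable inside the expectation lies between $1-NY/T$ and $1$, and $\mathbb EY\le N$. So the expectation lies in $[0.99,1]$.

Let $p_v(T)$ be the sum of $w(\gamma)T^j/(j!\prod_{\delta_k>0}\delta_k)$ over such orders from $v$, and put $p=\max_vp_v$. The coefficients of $p_v$ are nonnegative and sum to at most $D^N$. Each nonzero coefficient is at least $D^{-2N}$. Because of $\gamma^*$, we have $p(T)\ge D^{-2N}$ for $T\ge1$.

The orders with no vanishing $\delta_k$ contribute at most $(DT)^Ne^{-T}$ to $L_v$. For $T\ge T_1$,

$$N\ln(D^3T)+\ln10\le2T^{1/3}\ln T+\ln10\le T,$$

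so this contribution is at most $D^{-2N}/10$. Consequently,

$$0.99\,p_v(T)\ \le\ L_v(T)\ \le\ 1.1\,p(T)\qquad(T\ge T_1).$$

Since $0.99\,e^{-1/2}/1.1>\frac12$, it suffices to find $O(\sqrt N\,\ell)$ nodes whose largest $p_v(T)$ is at least $e^{-1/2}p(T)$ for all $T\ge1$.

Let $j^*$ be the largest degree among the $p_v$, and let $c^*\ge D^{-2N}$ be the largest coefficient of $T^{j^*}$. For each nonzero $p_v$, the function $x\mapsto\ln p_v(e^x)-j^*x$ is convex, with derivative in $[-N,0]$. For $x\ge0$, the maximum of these functions lies in $[-2N\ell,N\ell]$.

Apply Lemma 2 with $X=3N\ell+3$ and $B=3N\ell$. It gives $O(\sqrt N\,\ell)$ nodes that serve for $1\le T\le e^X$. For $T\ge e^X$,

$$p(T)\le c^*T^{j^*}+D^NT^{j^*-1}\le(1+e^{-3})\,c^*T^{j^*},$$

so one node attaining $c^*$ serves. All the chosen nodes together form a shortlist of size $O(\sqrt N\,\ell)$.

**Lower bound.** Let $G$ be the ray $0,1,2,\dots$ and let $S=\{0,\dots,N-1\}$. Let $Z_T$ be Poisson with mean $T$. The two directions from the source evolve independently, so

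$$P(S\mid i,T)=\Pr(Z_T\ge i)\,\Pr(Z_T=N-1-i).$$

In particular, $\int_0^\infty P(S\mid i,T)\,dT\le1$ for every $i$.

There are at least $N/2$ integers $k$ with $(N-1)/2\le k\le N-1$. For such a $k$ and $T\in[k,k+1]$, take $i=N-1-k\le k$. A Poisson variable with integer mean has that mean as a median, so $\Pr(Z_T\ge i)\ge\Pr(Z_k\ge k)\ge\frac12$. The bound $k!\le e\,k^{k+1/2}e^{-k}$ gives $\Pr(Z_T=k)\ge e^{-2}N^{-1/2}$.

Every shortlist $\mathcal C$ therefore satisfies

$$|\mathcal C|\ \ge\ \int_0^\infty\max_{i\in\mathcal C}P(S\mid i,T)\,dT\ \ge\ \frac12\cdot\frac N2\cdot\frac1{2e^2\sqrt N}\ >\ \frac{\sqrt N}{60}.\qquad∎$$
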